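\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rbb}{\mathbb{R}}

\title{A Short Proof of the Maximum Principle of\\ Optimal Probability Density Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the maximum principle of Gaby and Ye for the optimal control of probability densities in $L^2$. Two trajectories that leave the same density have velocities given by the continuity equation, and a Fr\'echet differentiable reward needs these velocities only as weak limits. The proof therefore uses no perturbation function, no first-order expansion of the density in norm, and no energy estimate. It gives the maximum condition at every time, including both endpoints. We state the regularity conditions that the original proof uses tacitly, and show by examples that the theorem is false if they are omitted.
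\end{abstract}

{\small\textbf{Keywords:} Adjoint function, Continuity equation, Maximum principle, Optimal probability control.}

\section{Introduction}
\label{sec:intro}

A large group of agents steered by one vector field can be described by the probability density of their states. Let the states lie in an open set $\Omega\subset\Rbb^d$ and obey $\dot x(t)=u_t(x(t))$, and let $\rho_t$ be their density at time $t$. The group earns a running reward $R(\rho_t,u_t)$, which may account for control energy and collisions, and a terminal reward $G(\rho_T)$. Given an initial density $p$, the best field is sought by solving
\begin{subequations}
\label{eq:problem}
\begin{align}
\max_{u\in U_T}\quad & I[u]:=\int_0^T R(\rho_t,u_t)\,dt+G(\rho_T),\\
\mathrm{s.t.}\quad & \partial_t\rho_t+\nabla\cdot(\rho_tu_t)=0,\qquad \rho_0=p, \label{eq:ce}
\end{align}
\end{subequations}
where the admissible set $U_T$ is specified in Section \ref{sec:theory}. The main theorem of Gaby and Ye \cite[Theorem 3.9]{GY} says that an optimal control maximizes a Hamiltonian functional at every time.

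Our goal is a simpler proof of this theorem, which we give in Section \ref{subsec:mp}. We leave the optimal trajectory at time $\tau$, follow a fixed field $w$, and resume the optimal control at time $\tau+\epsilon$. The detour runs along one curve that does not depend on $\epsilon$, and the effect on all later rewards is, to first order, one inner product with the adjoint function.

The gain is twofold: (i) the perturbation function of \cite{GY} and the two lemmas about it are replaced by one identity for a time-independent field; and (ii) nothing is assumed about the regularity of the perturbed densities, and the times $0$ and $T$ are covered by the same argument. One qualification is needed. With only its printed hypotheses the theorem is false, as we show in Section \ref{subsec:examples}. We prove it with the conditions that its original proof uses without stating them, which are collected in Assumption \ref{assump:tacit}.

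\section{Related Work}
\label{sec:related}

Needle variations go back to \cite{PBGM}, and we use them too. In \cite{Roz}, the maximum principle for free endpoints is obtained from a formula for the increment of the cost. In \cite{BJ}, it is derived from dynamic programming. We borrow from this classical work the view of the adjoint as the derivative of the remaining reward when the control is held fixed.

For the continuity equation, maximum principles on the Wasserstein space are proved in \cite{BR,BF}. They use a different notion of derivative, and do not cover a reward such as $-\|\rho_T\|_2^2$, which is not continuous in the Wasserstein metric. In \cite{Pog}, the mass delivered to a target set is regarded as a functional of the density at the time of the needle, and this functional is differentiated along vector fields. That plan is the closest to ours. In \cite{SPCP,PS}, duality with the transport equation gives exact formulas for the increment of the cost, and semilinear evolution equations are treated in \cite{CPSA}. The formulas in \cite{SPCP,PS} integrate the gradient of the adjoint along the perturbed trajectory, and are derived for fields that are continuously differentiable in space.

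The theorem considered here is proved in \cite{GY} and also presented in \cite[Section 3.2.1]{Ye}. In \cite{GY}, a perturbation function $\sigma$ is defined by a further PDE. The expansion $\rho^\epsilon_t=\rho^*_t+\epsilon\sigma_t+o(\epsilon)$ in $L^2$ is derived in three cases, using a test function computation and an energy estimate (Lemma 3.7 there). The first variation of $I$ is expressed through $\sigma$ (Lemma 3.8 there), and $\sigma$ is then eliminated by differentiating its pairing with the adjoint.

By contrast, we take one weak limit, at the needle itself. All later times are handled by a change of variables, and the gradient of the adjoint is used only at time $\tau$. The tools are standard; the contribution is to show that so few of them suffice for nonlinear $L^2$ rewards and Lipschitz controls.

\section{Theory of Optimal Probability Control}
\label{sec:theory}

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\Omega)$, $\rightharpoonup$ for weak convergence, and $\frac{\delta}{\delta\rho}$ for the Fr\'echet derivative in $L^2$. Divergences are distributional. Let $P$ be the set of probability densities in $L^2$, let $p\in P$, and put
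\[
U=\bigl\{w\in C(\bar\Omega;\Rbb^d):\ \mathrm{Lip}(w)\le M_U,\ (w\cdot n)|_{\partial\Omega}=0\bigr\}.
\]
The set $U_T$ consists of the controls with $u_t\in U$ for all $t\in[0,T]$. For \eqref{eq:problem} to make sense, it is understood that all integrands are measurable, that $u_t(x)$ is integrable in $t$, and that trajectories do not reach $\partial\Omega$. The last property follows from the boundary condition if $\partial\Omega$ is $C^1$.

A control then has a flow $X_{s,t}:\Omega\to\Omega$, which takes the state of an agent at time $s$ to its state at time $t$. This map is $e^{M_UT}$-Lipschitz with inverse $X_{t,s}$, and the solution of \eqref{eq:ce} is given by
\begin{equation}
\label{eq:push}
\langle f,\rho_t\rangle=\langle f\circ X_{s,t},\rho_s\rangle,\qquad f\in L^2;
\end{equation}
see \cite[Section 8.1]{AGS}. With $C=e^{dM_UT/2}$, we have
\begin{equation}
\label{eq:flow}
\|f\circ X_{s,t}\|_2\le C\|f\|_2,\qquad\text{and } f\circ X_{s,t}\in L^2 \text{ depends continuously on } (s,t).
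\end{equation}
The bound is a change of variables. The continuity is clear for $f\in C_c(\Omega)$, and the bound extends it to all $f\in L^2$.

\subsection{Maximum Principle for Probability Control}
\label{subsec:mp}

Let $u^*$ be an optimal control with finite reward, density $\rho^*$, and flow $X$. We abbreviate
\[
r_t=\frac{\delta}{\delta\rho}R(\rho^*_t,u^*_t),\qquad g=\frac{\delta}{\delta\rho}G(\rho^*_T),
\]
and recall two definitions from \cite{GY}.

\begin{definition}[Adjoint function]
The adjoint function $\phi^*$ solves $\partial_t\phi^*_t+u^*_t\cdot\nabla\phi^*_t=-r_t$ with $\phi^*_T=g$. We use this equation in its integrated form along the flow,
\begin{equation}
\label{eq:adj}
\phi^*_s=g\circ X_{s,T}+\int_s^T r_t\circ X_{s,t}\,dt .
\end{equation}
\end{definition}

\begin{definition}[Hamiltonian functional]
For $q\in P$, $w\in U$, and a differentiable function $f$ with $w\cdot\nabla f\in L^2$, set $H(q,f,w)=\langle q,w\cdot\nabla f\rangle+R(q,w)$.
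\end{definition}

The following hypotheses are those of \cite{GY}. We leave out the condition on Lebesgue points of the flux, \cite[Assumption 3.1(iii)]{GY}, which we do not need.

\begin{assumption}
\label{assump:stated}
\leavevmode
\begin{enumerate}
\item[(i)] For each $t\in[0,T]$, $\partial_t\rho^*_t(x)$ exists and equals $-\nabla\cdot(\rho^*_tu^*_t)(x)$ for almost every $x$.
\item[(ii)] $G$ and $R(\cdot,w)$, $w\in U$, are Fr\'echet differentiable on $P$.
\item[(iii)] The adjoint function exists, and $H(\rho^*_t,\phi^*_t,w)$ is defined for all $t$ and all $w\in U$.
\end{enumerate}
\end{assumption}

Next we make the tacit conditions explicit.

\begin{assumption}
\label{assump:tacit}
\leavevmode
\begin{enumerate}
\item[(i)] $\nabla\cdot(\rho^*_\tau w)\in L^2$ for all $\tau\in[0,T]$ and $w\in U$.
\item[(ii)] For each $\tau\in[0,T]$, as $s\to0$ from at least one side,
\[
\|\rho^*_{\tau+s}-\rho^*_\tau\|_2=O(|s|)\qquad\text{and}\qquad \frac1s\int_\tau^{\tau+s}R(\rho^*_t,u^*_t)\,dt\to R(\rho^*_\tau,u^*_\tau).
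\]
\item[(iii)] For some $\ell\in L^1(0,T)$ and $\kappa>0$, $\|\frac{\delta}{\delta\rho}R(q,u^*_t)\|_2\le\ell(t)$ whenever $q\in P$ and $\|q-\rho^*_t\|_2\le\kappa$.
\end{enumerate}
\end{assumption}

These conditions enter the proof in \cite{GY} as follows. Lemma 3.7 there asserts that $(\rho^\epsilon_\tau-\rho^*_\tau)/\epsilon$ tends to $-\nabla\cdot(\rho^*_\tau(w-u^*_\tau))$ in $L^2$; its proof presupposes that the limit exists and identifies it. For $w=0$ one has $\rho^\epsilon_\tau=\rho^*_{\tau-\epsilon}$, so this convergence implies the first half of (ii). Subtracting the case $w=0$ from the general case gives (i). The proof of Lemma 3.8 there differentiates the integral of $R$ in its upper limit, which is the second half of (ii). It also differentiates under the integral sign, and (iii) is the usual condition for doing so.

We need one lemma. It is the familiar identity between a semigroup and its generator, written for transport by a fixed field.

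\begin{lemma}
\label{lem:fixed}
Let $w\in U$ have flow $Y_s$, let $q\in P$ satisfy $\nabla\cdot(qw)\in L^2$, and let $\pi_s$, $|s|\le T$, be the density driven by $w$ with $\pi_0=q$. Then $(\pi_s-q)/s$ is bounded in $L^2$ and tends weakly to $-\nabla\cdot(qw)$ as $s\to0$. Moreover, if $f\in L^2$ is differentiable and $w\cdot\nabla f\in L^2$, then
\begin{equation}
\label{eq:ibp}
-\langle f,\nabla\cdot(qw)\rangle=\langle q,w\cdot\nabla f\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Put $f_s=f\circ Y_s$. If $f\in C^1_c(\Omega)$, then $f_s$ is Lipschitz with compact support, and $f_{s+\theta}=f_s\circ Y_\theta$ gives $\partial_sf_s=w\cdot\nabla f_s$ almost everywhere. Hence
\[
\langle f,\pi_s-q\rangle=\langle f_s-f,q\rangle=-\int_0^s\langle f_\theta,\nabla\cdot(qw)\rangle\,d\theta .
\]
By \eqref{eq:flow}, this extends to all $f\in L^2$ and gives both the bound and the weak limit. For $f$ as in \eqref{eq:ibp} we have $f_s-f=\int_0^s(w\cdot\nabla f)\circ Y_\theta\,d\theta$, so differentiating the second equality at $s=0$ gives \eqref{eq:ibp}.
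\end{proof}

\begin{theorem}[Maximum Principle]
\label{thm:mp}
Under Assumptions \ref{assump:stated} and \ref{assump:tacit}, $(\rho^*,\phi^*,u^*)$ satisfies the control Hamiltonian dynamics $\partial_t\rho^*_t=\frac{\delta H}{\delta\phi}$, $\partial_t\phi^*_t=-\frac{\delta H}{\delta\rho}$, with $\rho^*_0=p$ and $\phi^*_T=g$, and for every $\tau\in[0,T]$,
\begin{equation}
\label{eq:mp}
H(\rho^*_\tau,\phi^*_\tau,u^*_\tau)=\max_{w\in U}H(\rho^*_\tau,\phi^*_\tau,w).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:ibp}, the dynamics restate the continuity and adjoint equations. Fix $\tau$ and $w$, put $q=\rho^*_\tau$, and take $\pi$ from Lemma \ref{lem:fixed}. A bounded sequence in $L^2$ that converges almost everywhere converges weakly. So the lemma and Assumptions \ref{assump:stated}(i) and \ref{assump:tacit}(ii) show that, as $s\to0$ from the given side,
\begin{equation}
\label{eq:velocity}
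\frac{\pi_s-\rho^*_{\tau+s}}{s}\ \text{ is bounded and tends weakly to }\ h:=-\nabla\cdot\bigl(q(w-u^*_\tau)\bigr).
\end{equation}

Suppose the side is $s>0$, and put $[a,b]=[\tau,\tau+\epsilon]$. Let $u$ equal $w$ on $[a,b]$ and $u^*$ elsewhere, let $\rho$ be its density, and put $\eta=\rho-\rho^*$. Since $\rho_t=\pi_{t-\tau}$ on $[a,b]$,
\begin{equation}
\label{eq:needle}
\sup_{a\le t\le b}\|\rho_t-q\|_2=O(\epsilon),\qquad \|\eta_b\|_2=O(\epsilon),\qquad \eta_b/\epsilon\rightharpoonup h .
\end{equation}
For $t\ge b$ both densities follow $u^*$, so $\langle f,\eta_t\rangle=\langle f\circ X_{b,t},\eta_b\rangle$ by \eqref{eq:push}, and $\|\eta_t\|_2\le C\|\eta_b\|_2$. By \eqref{eq:adj}, the rewards collected after time $b$ therefore differ by
\[
\langle g,\eta_T\rangle+\int_b^T\langle r_t,\eta_t\rangle\,dt+o(\epsilon)=\langle\phi^*_b,\eta_b\rangle+o(\epsilon).
\]
Here the Fr\'echet remainders of $R$ integrate to $o(\epsilon)$ by dominated convergence: each is $o(\epsilon)$, and is at most $2\ell(t)\|\eta_t\|_2$ in absolute value by the mean value theorem. Also $\phi^*_b\to\phi^*_\tau$ in $L^2$, by \eqref{eq:flow}, \eqref{eq:adj} and $\|r_t\|_2\le\ell(t)$. Optimality, \eqref{eq:needle} and Assumption \ref{assump:tacit}(ii) now give
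\begin{align*}
0\ge\frac{I[u]-I[u^*]}{\epsilon}
&=\frac1\epsilon\int_a^b\bigl(R(\rho_t,w)-R(\rho^*_t,u^*_t)\bigr)\,dt+\Bigl\langle\phi^*_b,\frac{\eta_b}{\epsilon}\Bigr\rangle+o(1)\\
&\longrightarrow\ R(q,w)-R(q,u^*_\tau)+\langle\phi^*_\tau,h\rangle .
\end{align*}
By \eqref{eq:ibp}, the limit is $H(q,\phi^*_\tau,w)-H(q,\phi^*_\tau,u^*_\tau)$. This proves \eqref{eq:mp}.

If the side is $s<0$, take $[a,b]=[\tau-\epsilon,\tau]$. On this interval $\langle f,\rho_t-\pi_{t-\tau}\rangle=\langle f\circ Y_{t-a},\,\rho^*_{\tau-\epsilon}-\pi_{-\epsilon}\rangle$ for all $f\in L^2$. So \eqref{eq:needle} follows from \eqref{eq:flow} and \eqref{eq:velocity}, and the rest is unchanged.
\end{proof}

The proof uses Assumption \ref{assump:tacit}(i) and (ii) only at the time $\tau$ in question. If the second half of (ii) is dropped, \eqref{eq:mp} thus still holds at every Lebesgue point of $t\mapsto R(\rho^*_t,u^*_t)$, hence almost everywhere.

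\subsection{Role of the Regularity Conditions}
\label{subsec:examples}

This subsection is not needed for the proof. We first show that Assumption \ref{assump:tacit} cannot be omitted. In both examples $M_U=T=1$, the optimal pair satisfies all of \cite[Assumption 3.1]{GY}, and the adjoint function is smooth.

\begin{example}[Failure at a prescribed time]
Let $\Omega$ be the unit disc, $p$ uniform, $v(x)=(-x_2,x_1)$, and $G=0$. Let $R(q,w)=-1$ if $w=0$ and $R(q,w)=0$ otherwise. Given $\tau\in[0,1]$, the control $u^*_t=(t-\tau)v$ earns the maximal reward $0$. Here $\rho^*_t=p$ and $\phi^*=0$, so $H=R$, and \eqref{eq:mp} fails at $\tau$. At the endpoints it fails even for the smooth reward $R(q,w)=-\|w\|_2^2$: take $u^*_0=u^*_1=v$ and $u^*_t=0$ in between. In both cases, only the second half of Assumption \ref{assump:tacit}(ii) is violated.
\end{example}

\begin{example}[Failure at all times]
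Let $\Omega=(-1,1)$, let $p$ be the indicator function of $(-1,0)$, and let $v(x)=1-|x|$. Every $w\in U$ satisfies $|w|\le v\le1$. Put
\[
G(q)=\int_{-1}^1xq\,dx-e^3\int_0^1q^2\,dx,\qquad
R(q,w)=\begin{cases}0,&w\in\{0,v\},\\-2,&\text{otherwise}.\end{cases}
\]
Suppose a control $u$ equals $v$ for a total time $\alpha$ and lies outside $\{0,v\}$ for a total time $\beta$. It raises the first term of $G$ by at most $\alpha+\beta$. The point $y=X_{0,1}(0)$ of its flow satisfies $\int_0^y dx/v\ge\alpha-\beta$. If $\alpha>\beta$, this gives $y\ge1-e^{-(\alpha-\beta)}\ge(\alpha-\beta)/e$. Since the flow is $e$-Lipschitz, $\rho_1\ge1/e$ on $(-1,y)$. Thus in all cases $e^3\int_0^1\rho_1^2\,dx\ge\alpha-\beta$, and
\[
I[u]-I[0]\le(\alpha+\beta)-(\alpha-\beta)-2\beta=0 .
\]
So $u^*=0$ is optimal, with $\rho^*_t=p$ and $\phi^*_t(x)=x$. Yet $H(p,\phi^*_t,v)=\frac12>0=H(p,\phi^*_t,0)$ for every $t$. Only Assumption \ref{assump:tacit}(i) is violated.
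\end{example}

We close with two comments on the rewards that motivate \cite{GY}. First, let $\Omega$ be bounded, $|u^*|\le B$, and $R(q,w)=-\frac12\int_\Omega|w|^2q\,dx+F(q)$. Then, at interior times, the second half of Assumption \ref{assump:tacit}(ii) follows from the first half and the flux condition \cite[Assumption 3.1(iii)]{GY}. Indeed, $F$ is continuous, and
\[
\bigl||u^*_t|^2\rho^*_t-|u^*_\tau|^2\rho^*_\tau\bigr|\le2B\,|\rho^*_tu^*_t-\rho^*_\tau u^*_\tau|+B^2|\rho^*_t-\rho^*_\tau| .
\]
The averages of the right side over $t$ between $\tau$ and $\tau+s$ are bounded in $L^2$ and tend to $0$ almost everywhere, so their integrals over $\Omega$ tend to $0$.

Second, on $\Omega=\Rbb^d$ the reward $-\frac12\int|x|^2q\,dx$ of \cite[Example 3.10]{GY} has a derivative outside $L^2$. Such rewards are covered by a change of norm. With $m=(1+|x|)^k$, measure densities and divergences by $\|m\,\cdot\|_2$, and the functions paired with them by $\|\cdot/m\|_2$, in both the assumptions and the proof. For each of the two flows $X$ and $Y$, the composition of $m$ with the flow is comparable to $m$. Hence \eqref{eq:flow} holds with a larger constant, and the proof applies word for word. Taking $k>2+d/2$ admits derivatives of quadratic growth.

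\section{Conclusion}
\label{sec:conclusion}

The maximum principle of optimal probability density control follows from two facts. The continuity equation gives the weak velocity of a trajectory, and the adjoint function gives the first-order effect of a change of density on all later rewards. Pairing the two yields the maximum condition at every time, with no perturbation function and no expansion of the perturbed density in norm.

\end{document}
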